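# Bipartite $B$-tests: Kernel Two-Sample Tests with Optimally Accurate Gaussian Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $B$-test of Zaremba, Gretton and Blaschko compares two samples of size $n$ at cost $O(nB)$, using a Gaussian threshold. Larger blocks give it more power but a less accurate threshold. We show that this tradeoff can be removed. We evaluate the kernel along a regular bipartite graph and normalize by the row sums, which leaves the cost and the variance of the estimator unchanged. The null distribution is then within $O((nB)^{-1/2})$ of Gaussian, as though all kernel evaluations were independent. For the original statistic the error has exact order $\sqrt{B/n}$. Our bound depends on the kernel and the data only through a kurtosis, requires no smoothness or spectral condition, and is optimal among bipartite designs in $n$, $B$ and the kurtosis. It also holds in relative form, so that Gaussian $p$-values are accurate down to $e^{-o(\sqrt n)}$.

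## 1 Introduction

Let $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$ be independent. A two-sample test decides between $\mathcal H_0:P=Q$ and $\mathcal H_A:P\ne Q$. Kernel tests do so by estimating the squared maximum mean discrepancy (MMD) [2]. The complete U-statistic takes quadratic time, and its null limit depends on the unknown $P$.

Zaremba, Gretton and Blaschko [1] obtain a Gaussian limit by averaging U-statistics over blocks of size $B$. They bound the error of this approximation by $O(B^{3.5}/\sqrt n)$ under $\mathcal H_0$, and by $O(B^2/\sqrt n)$ under $\mathcal H_A$. Neither bound tends to zero at their recommended $B=\sqrt n$. The true order under $\mathcal H_0$ is $\sqrt{B/n}$ (Proposition 2.4), so for their statistic power and calibration do conflict.

Later work considers other sets of pairs. For regular designs of degree $B$, Miglioli and Awan [3] prove the rate $B^{3/2}/\sqrt n$ in the degenerate case. They also prove the rate $n^{-1/2}$ in the nondegenerate case, which settles the question for fixed nondegenerate alternatives. Leung [4] obtains $n^{-1/2}$ for random designs of linear size. The general bounds for degenerate statistics in [5] contain a term of order at least $n^{-1/2}$. The closest construction to ours is the cross statistic of Kim and Ramdas [6], developed for the MMD by Shekhar, Kim and Ramdas [7]. It uses every pair between two halves of the data, and is studentized by row sums. Its cost is quadratic, and its worst-case error is at least of order $n^{-1/2}$ (Section 3.1).

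We go below $n^{-1/2}$. Take any $B$-regular bipartite design with $B\le n/12$. Let $N=nB/2$ be its number of pairs, and $\kappa$ the kurtosis of one summand. Under $\mathcal H_0$, the row-normalized statistic $T$ satisfies
$$\sup_x|\Pr(T\le x)-\Phi(x)|\le C\sqrt{\kappa/N}$$
with an absolute constant $C$. Calibration thus *improves* as $B$ grows. For bounded kurtosis, the rates compare as follows.

| Statistic | Cost | Null error | At $B=\sqrt n$ |
|---|---|---|---|
| $B$-test, bound of [1] | $nB$ | $B^{3.5}/\sqrt n$ | vacuous |
| Regular designs, bound of [3] | $nB$ | $B^{1.5}/\sqrt n$ | vacuous |
| $B$-test, exact order | $nB$ | $\sqrt{B/n}$ | $n^{-1/4}$ |
| Cross statistic [6, 7], worst case | $n^2$ | at least $n^{-1/2}$ | – |
| **Bipartite $B$-test** | $nB$ | $(nB)^{-1/2}$ | $n^{-3/4}$ |

Our theorem also gives vanishing relative error at all thresholds $0\le x=o(n^{1/4})$. The self-normalized theory of [8], applied to $n/B$ independent blocks, gives the range $o((n/B)^{1/6})$.

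Rates beyond $n^{-1/2}$ are known in other settings. These include the non-Gaussian limit of a complete degenerate U-statistic, under eigenvalue conditions [9], Edgeworth expansions of nondegenerate incomplete U-statistics [10], and independent sums with typical weights [11].

Several of our ingredients are borrowed. Splitting and row normalization come from [6, 7]. Conditioning on the magnitudes of symmetric summands goes back to Efron [12], and was used for nonuniform bounds in [13]. Compound Poisson bounds on characteristic functions, combined with Jensen's inequality, are classical for concentration functions [14]. The role of arithmetic in rates of order $1/n$ is familiar from [9]. The new step is Lemma 2.6, which reduces every kernel, distribution and design under consideration to a product of two integer random variables.

## 2 Theory

We first define the test and state its behaviour under both hypotheses. We then compute moments, which determine the power and explain the error of the original $B$-test. The finite sample theorem is proved last.

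Throughout, $C,c>0$ are absolute constants unless stated otherwise. The variable $Z$ is standard Normal, with density $\varphi$ and tail $\bar\Phi=1-\Phi$. We write $d_K(X)=\sup_x|\Pr(X\le x)-\Phi(x)|$.

### 2.1 Definition and asymptotics of the bipartite block-MMD

Let $k$ be a measurable positive definite kernel with separable RKHS, such that $\mathbb Ek(x_1,x_1)^2+\mathbb Ek(y_1,y_1)^2<\infty$. Put $u_a=k(x_a,\cdot)-k(y_a,\cdot)$, so that
$$\langle u_a,u_b\rangle=k(x_a,x_b)+k(y_a,y_b)-k(x_a,y_b)-k(x_b,y_a).$$
Let $u,v$ be independent copies of $u_1$, with mean $\mu$ and covariance operator $\Sigma$. The squared MMD is $\eta=\|\mu\|^2$. Writing $\bar u=u-\mu$, we assume $\Sigma\ne0$ and define
$$\sigma^2=\mathbb E\langle\bar u,\bar v\rangle^2=\operatorname{tr}\Sigma^2,\qquad \kappa=\sigma^{-4}\,\mathbb E\langle\bar u,\bar v\rangle^4,\qquad \tau^2=\langle\mu,\Sigma\mu\rangle\le\sigma\eta .$$
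Under $\mathcal H_0$, the vectors $u$ and $-u$ have the same law.

A *design* is a fixed simple graph on $\{1,\dots,n\}$ with $N\ge1$ edges. Let $W$ be the sum of $\langle u_a,u_b\rangle$ over its edges. Then $\hat\eta=W/N$ is unbiased for $\eta$. If the graph is $B$-regular, then $W-N\eta=B\sum_a\langle\mu,\bar u_a\rangle+\bar W$, where a bar denotes the same quantity computed from centered vectors. The terms are uncorrelated, so
$$\operatorname{Var}\hat\eta=\frac{4\tau^2}{n}+\frac{\sigma^2}{N}.\tag{1}$$
The statistic of [1] with block size $B+1$ corresponds to a disjoint union of cliques. Every other $B$-regular design has the same cost and variance.

Now let $n=2m$ and $v_j=u_{m+j}$. Take a $B$-regular bipartite graph between *left* vertices $u_1,\dots,u_m$ and *right* vertices $v_1,\dots,v_m$, so that $N=mB$. For example, let $i\sim j$ when $j-i\in\{1,\dots,B\}$ modulo $m$. Define
$$Y_i=\sum_{j\sim i}v_j,\qquad S_i=\langle u_i,Y_i\rangle,\qquad W=\sum_iS_i,\qquad V^2=\sum_iS_i^2,\qquad T=\frac WV,$$
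with $T=0$ if $V=0$. The *bipartite $B$-test* rejects when $T>\bar\Phi^{-1}(\alpha)$.

Under $\mathcal H_A$, its power is governed by $\rho=\sqrt N\eta/\sigma$. This is also the signal-to-noise ratio of a $B$-test of equal cost.

**Theorem 2.1.** *Let $\eta>0$ and fix $x\ge0$. For every regular bipartite design,*
$$\Pr(T\le x)\le4(1+x^2)\left(m^{-1}+2\rho^{-1}+\rho^{-2}\right).\tag{2}$$
*Along any sequence of kernels, distributions and such designs with $B/n\to0$ and $\kappa/N\to0$, we have $\Pr(T>x)-\Phi(\rho-x)\to0$.*

Our main result concerns $\mathcal H_0$.

**Theorem 2.2.** *Under $\mathcal H_0$, for every $B$-regular bipartite design with $1\le B\le n/12$ and every $x\ge0$,*
$$\left|\frac{\Pr(T>x)}{\bar\Phi(x)}-1\right|\le C\left[(1+x)\sqrt{\frac\kappa N}+x^4\left(\frac\kappa N+\frac{\sqrt\kappa}{n}\right)\right].\tag{3}$$
*Moreover, $d_K(T)\le C\sqrt{\kappa/N}$.*

The kernel, the distribution and the dimension may all vary with $n$. The condition $n/B\to\infty$ of [1] is not needed.

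### 2.2 Convergence of Moments

Let $g_{jl}$ count the common neighbours of the right vertices $j$ and $l$, with $g_{jj}=B$. Put
$$\varepsilon=\sqrt{\frac\kappa N},\qquad \beta=\frac\kappa N+\frac{3\sqrt\kappa}{m},\qquad \chi=\frac1{N^2}\sum_{j,l}g_{jl}^2 .$$
Since $m\ge\sqrt N$, we have $\beta\le\varepsilon^2+3\varepsilon$. Since $g_{jl}\le B$ and $\sum g_{jl}=mB^2$, we have $\chi\le B/m$.

**Lemma 2.3.** *Suppose that the vectors are centered and $\sigma=1$.*

1. *$\sum_i\mathbb ES_i^4\le\beta N^2$.*
2. *Let $D^2=\mathbb E(V^2\mid v_1,\dots,v_m)$. Both $V^2/N$ and $D^2/N$ have mean $1$ and variance at most $2\beta+2\chi$.*
3. *If $w,w'$ are independent sums of $r\ge\sqrt\kappa$ independent copies of $u$, then $\mathbb E\langle w,w'\rangle^2=r^2$ and $\mathbb E\langle w,w'\rangle^4\le16r^4$.*

*Proof.* We have $\|\mathbb Eu^{\otimes4}\|^2=\kappa$ and $\|\Sigma\|_{\rm HS}=1$. Cauchy–Schwarz therefore gives
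$$\mathbb E\langle u,\Sigma u\rangle^2=\langle\mathbb Eu^{\otimes4},\Sigma\otimes\Sigma\rangle\le\sqrt\kappa .$$
Given $u_i$, the variable $S_i$ is a sum of $B$ i.i.d. centered terms of variance $\langle u_i,\Sigma u_i\rangle$. Hence $\mathbb ES_i^4\le B\kappa+3B^2\sqrt\kappa$, which proves part 1.

Given the right vectors, the $S_i$ are independent, so $\mathbb E(V^2-D^2)^2\le\beta N^2$. Also $D^2=\sum_{j,l}g_{jl}\langle v_j,\Sigma v_l\rangle$ has mean $N$. Its terms indexed by $j\le l$ are uncorrelated, and $\mathbb E\langle u,\Sigma v\rangle^2=\operatorname{tr}\Sigma^4\le1$. Thus $\operatorname{Var}D^2\le mB^2\sqrt\kappa+2\chi N^2$, which proves part 2.

The same two computations give
$$\mathbb E\langle u,w'\rangle^4\le r\kappa+3r^2\sqrt\kappa\le4r^3,\qquad \mathbb E\langle w',\Sigma w'\rangle^2\le r^2+r\sqrt\kappa+2r^2\le4r^2.$$
Conditioning on $w'$, we obtain $\mathbb E\langle w,w'\rangle^4\le r\cdot4r^3+3r^2\cdot4r^2$. The second moment is $\operatorname{tr}(r\Sigma)^2=r^2$. ∎

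*Proof of Theorem 2.1.* The four terms in
$$S_i=B\eta+B\langle\bar u_i,\mu\rangle+\langle\mu,\bar Y_i\rangle+\bar S_i$$
are orthogonal, so $\mathbb EV^2=N(B\eta^2+(B+1)\tau^2+\sigma^2)$. By (1) and $\tau^2/(m\eta^2)\le1/\rho$, both $\mathbb EV^2$ and $\operatorname{Var}W$ are at most $N^2\eta^2(m^{-1}+2\rho^{-1}+\rho^{-2})$. If $T\le x$, then $W\le N\eta/2$ or $xV\ge N\eta/2$. The inequalities of Chebyshev and Markov give (2).

For the limit, pass to a subsequence on which $\rho\to\rho_0\in[0,\infty]$. The case $\rho_0=\infty$ follows from (2). Otherwise rescale the kernel so that $\sigma=1$. Then $B\tau^2\le B\eta=\rho\sqrt{B/m}\to0$, and hence
$$\mathbb E(W-N\eta-\bar W)^2=o(N),\qquad \mathbb E(V-\bar V)^2\le\sum_i\mathbb E(S_i-\bar S_i)^2=o(N).$$
By Lemma 2.3, $\bar V^2/N\to1$ in probability. By the same lemma, the conditional variance of $\bar W/\sqrt N$ given the right vectors tends to $1$, and its conditional Lyapunov sum tends to $0$. Thus $\bar W/\sqrt N$ converges in law to $Z$, and $T$ to $Z+\rho_0$. ∎

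Under $\mathcal H_0$, a bipartite sum $W$ is symmetric. A clique contains triangles, which produce the skewness noted in [1]. A standard Edgeworth argument quantifies the effect.

**Proposition 2.4.** *Fix $k$ and $P=Q$, and let $W$ be the sum over $K=n/b$ disjoint cliques of size $b$. Put $\gamma=2^{3/2}\sigma^{-3}\operatorname{tr}\Sigma^3>0$. If $b\to\infty$ and $K\to\infty$, then uniformly in $x$,*
$$\Pr\left(\frac{W}{\sigma\sqrt N}\le x\right)=\Phi(x)+\frac{\gamma(1-x^2)\varphi(x)}{6\sqrt K}+o(K^{-1/2}).$$

*Proof.* Let $X$ be the standardized sum over one clique, with characteristic function $f_b$. By symmetry of $u$, a product of edge terms has mean zero unless every vertex has even degree. With three edges only triangles remain, so
$$\mathbb EX^3=6\binom b3\binom b2^{-3/2}\sigma^{-3}\operatorname{tr}\Sigma^3\to\gamma.$$
With four edges at most four vertices occur, so $\mathbb EX^4=O(1)$. Expanding $\log f_b$ gives a $t_0>0$, independent of $b$, such that for $|t|\le t_0\sqrt K$,
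$$f_b(t/\sqrt K)^K=e^{-t^2/2}\left(1+\frac{(\mathrm it)^3\mathbb EX^3}{6\sqrt K}\right)+O\left(\frac{t^4+t^6}{K}e^{-t^2/4}\right).$$
Further, $X$ converges in law to a nonzero weighted sum of independent centered chi-squared variables [2, Theorem 12]. Its characteristic function converges locally uniformly, so $\limsup_b\sup_{t_0\le|t|\le A}|f_b(t)|<1$ for each $A>t_0$. Apply Esseen's smoothing inequality with cutoff $A\sqrt K$, as in [15, XVI.4]. The remainder is at most $(O(1/A)+o(1))K^{-1/2}$, and $A$ is arbitrary. ∎

At $x=0$ the error has order $\sqrt{b/n}$. Dividing $W$ by any positive variance estimate leaves this error unchanged.

### 2.3 Finite Sample Case

We use two published inequalities.

* **Pinelis [16].** If $\epsilon_i$ are independent uniform signs and $\sum a_i^2=1$, then $\Pr(\sum a_i\epsilon_i\ge x)\le5\bar\Phi(x)$ for $x\ge0$.
* **Finner [17].** If $f_j\ge0$ are functions of independent variables, and each variable is an argument of at most $b$ of them, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^b)^{1/b}$.

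The first lemma treats the row sums as fixed numbers.

**Lemma 2.5.** *Fix real $S_1,\dots,S_m$, put $V^2=\sum S_i^2$, and let $T^*=\sum\epsilon_iS_i/V$, with $T^*=0$ if $V=0$. Let $F(s)=\frac1{16}\sum_i\sin^2(sS_i)$. For $s_1>0$, $x\ge0$ and $a=\max(x,1)$,*
$$|\Pr(T^*>x)-\bar\Phi(x)|\le Ce^{-x^2/2}\Delta_a,$$
*where*
$$\Delta_a=\int_0^{s_1}\left[\frac{\min(1,a^3s^4\sum_iS_i^4)}{s}+\frac1{s_1}\right]e^{-F(s)}\,ds .$$

*Proof.* If $V=0$, then $\Delta_a=1$ and the claim is clear. Otherwise, replacing $S_i$ by $S_i/V$ and $s_1$ by $s_1V$ leaves $\Delta_a$ unchanged, so assume $V=1$. Then $F(s)\le s^2/16$, and $\Delta_a\ge c\min(1,1/s_1)$. If $s_1\le48a$, the claim follows from Pinelis's inequality and $\bar\Phi(x)\le e^{-x^2/2}/a$. Assume therefore that $s_1>48a$.

*Smoothing.* The function
$$G(y)=e^{ay-a^2/2}\left(\Pr(T^*>y)-\bar\Phi(y)\right)$$
is bounded and integrable. Let $A=\sup|G|$. The probability is nonincreasing in $y$, and $e^{ay-a^2/2}\varphi(y)\le1$. Hence
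$$G(y')-G(y)\le(aA+1)(y'-y)\qquad(y'\ge y).$$
Let $\zeta$ have density $(1-\cos s_1y)/(\pi s_1y^2)$, whose characteristic function is $(1-|s|/s_1)_+$. With $\hat G(s)=\int e^{\mathrm isy}G(y)\,dy$, Fourier inversion gives, for all $y$,
$$|\mathbb EG(y+\zeta)|\le J:=\frac1\pi\int_0^{s_1}|\hat G(s)|\,ds .$$
For $t=6/s_1$ we have $\Pr(|\zeta|>t)\le4/(\pi s_1t)<1/4$. Apply the last display at $y-t$ if $G(y)\ge0$, and at $y+t$ otherwise. In both cases,
$$J\ge\tfrac34|G(y)|-2t(aA+1)-\tfrac14A .$$
Taking the supremum gives $A\le2J+24(aA+1)/s_1$. Since $s_1>48a$, it follows that $A\le4J+48/s_1$.

*The transform.* With $z=a+\mathrm is$,
$$\hat G(s)=\frac{e^{-a^2/2}}{z}\left(\prod_i\cosh(zS_i)-\prod_ie^{z^2S_i^2/2}\right).$$
For $\xi=\xi_1+\mathrm i\xi_2$, both $e^{-\xi_1^2/2}\cosh\xi$ and $e^{-\xi_1^2/2}e^{\xi^2/2}$ have modulus at most $e^{-\sin^2\xi_2/16}$. Indeed, the second has modulus $e^{-\xi_2^2/2}$. For the first, use $|\cosh\xi|^2=\cosh^2\xi_1-\sin^2\xi_2$. When $|\xi_1|\le1$, its squared modulus is at most $1-e^{-1}\sin^2\xi_2$. When $|\xi_1|\ge1$, its modulus is at most $e^{-1/2}\cosh1<e^{-1/16}$.

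These two numbers differ by at most $C|\xi|^4$, by Taylor's formula for $|\xi|\le1$ and by boundedness otherwise. Telescoping the products, with $\delta=\sum S_i^4$, yields
$$|\hat G(s)|\le C\min(|z|^{-1},|z|^3\delta)\,e^{-F(s)} .$$
For $s\ge1$ we have $s\le|z|\le2as$, so this range contributes at most $C\Delta_a$ to $J$. The range $s\le1$ contributes at most $C\min(1,a^3\delta)$. This is also at most $C\Delta_a$, as one sees by restricting the integral defining $\Delta_a$ to $[1,2]$. Thus $A\le C\Delta_a$. Finally, $e^{a^2/2-ax}\le\sqrt e\,e^{-x^2/2}$. ∎

The normalizer $V$ does not appear in $\Delta_a$, so it need not be concentrated. We do have to control $e^{-F(s)}$ up to frequencies at which a single row sum can exhibit periodicity.

Let $M,M'$ be independent, each a difference of two independent Poisson variables of mean $\lambda/2$. Define
$$q_\lambda(\theta)=\mathbb Ee^{\mathrm i\theta MM'}=\mathbb Ee^{-\lambda(1-\cos\theta M)}\in(0,1].$$

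**Lemma 2.6.** *Assume $\mathcal H_0$ and $\sigma=1$. Let $I$ and $J$ be sets of left and right vertices. Suppose that each $j\in J$ has exactly $b$ neighbours in $I$, that each $i\in I$ has at most $b$ neighbours in $J$, and that $L=|J|/b\ge1$. Put $r=\lceil\sqrt\kappa\rceil$ and $\lambda=b/(6400r)$. There is a random variable $H\in[2r,24r]$, whose law depends only on that of $u$, such that for all $s$,*
$$\mathbb E\left[e^{-\frac1{16}\sum_{i\in I}\sin^2(sS_i)}\,\middle|\,(u_i)_{i\notin I},(v_j)_{j\notin J}\right]\le\mathbb E\left[q_\lambda(sH)^L\right].$$

*Proof.* Let $\psi(y)=\mathbb E\cos\langle u,y\rangle$. By symmetry, this is the characteristic function of $u$. Let $U_t$ be a sum of a Poisson$(t)$ number of independent copies of $u$, so that $\mathbb Ee^{\mathrm i\langle U_t,y\rangle}=e^{-t(1-\psi(y))}$.

We have $\mathbb E\sin^2\langle u,y\rangle=(1-\psi(2y))/2$. Also $e^{-t/16}\le1-t/32$ on $[0,1]$, and $\psi(y)^2\le1-\mathbb E\sin^2\langle u,y\rangle$. Consequently,
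$$\max\left\{\mathbb Ee^{-\sin^2\langle u,y\rangle/16},\ |\psi(y)|\right\}\le e^{-(1-\psi(2y))/64}=\mathbb Ee^{2\mathrm i\langle U_{1/64},y\rangle}.\tag{4}$$

*Removing the design.* Integrate out $(u_i)_{i\in I}$ using (4). This introduces independent copies $U^{(i)}$ of $U_{1/64}$, and the integrand becomes $\exp(2\mathrm is\sum_{i\in I}\langle U^{(i)},Y_i\rangle)$. Next integrate out $(v_j)_{j\in J}$. The remaining right vectors contribute a factor of modulus one. The conditional expectation is therefore at most
$$\mathbb E\prod_{j\in J}\left|\psi\Big(2s\sum_{i\in I,\ i\sim j}U^{(i)}\Big)\right|\le\left(\mathbb E|\psi(2sU)|^b\right)^L\le\left(\mathbb Ee^{4\mathrm is\langle U,U'\rangle}\right)^L,\tag{5}$$
where $U,U'$ are independent copies of $U_{b/64}$. The first inequality is Finner's, and the second follows from (4).

*Removing the kernel and the distribution.* Let $w,w'$ be as in Lemma 2.3(3). Consider any measurable set $\mathcal A$ with $\Pr(w\in\mathcal A)\ge1/100$. Since $1-t^r\le r(1-t)$ on $[-1,1]$,
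$$\frac b{64}(1-\psi(y))\ge\frac b{64r}\mathbb E[1-\cos\langle w,y\rangle]\ge\lambda\,\mathbb E[1-\cos\langle w,y\rangle\mid w\in\mathcal A].$$
Jensen's inequality gives, with $M$ independent of $w$,
$$\mathbb Ee^{\mathrm i\langle U,y\rangle}\le\mathbb E\left[e^{\mathrm iM\langle w,y\rangle}\mid w\in\mathcal A\right].\tag{6}$$
Both sides are real and positive.

By Lemma 2.3(3) and the inequalities of Paley–Zygmund and Markov,
$$\Pr\left(r/2\le|\langle w,w'\rangle|\le6r\right)\ge\frac9{256}-\frac{16}{6^4}>\frac1{50}.$$
Let $\mathcal D_w$ be the set of $w'$ for which this event holds. Then $\mathcal A=\{w:\Pr(w'\in\mathcal D_w)\ge1/100\}$ has probability at least $1/100$.

Apply (6) to $U$, with this set and $y=4sU'$. Then, for fixed $(w,M)$, apply it to $U'$, with the set $\mathcal D_w$ and $y=4sMw$. We obtain
$$\mathbb Ee^{4\mathrm is\langle U,U'\rangle}\le\mathbb Eq_\lambda(sH),\qquad H=4|\langle w,w'\rangle|,$$
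where $w$ is drawn conditionally on $\mathcal A$, and then $w'$ conditionally on $\mathcal D_w$. Insert this in (5) and use the convexity of $t^L$. ∎

The function $q_\lambda$ has peaks near rational multiples of $2\pi$. The next lemma shows that they are narrow enough to be integrated.

**Lemma 2.7.** *For $\lambda>0$, $L\ge5$, $A\ge0$ and $R=\lambda\sqrt L$,*
$$\int_0^1\left[\frac{\min(1,AR^4\theta^4)}{\theta}+1\right]q_\lambda(\theta)^L\,d\theta\le C\left(A+\frac1R\right).\tag{7}$$

*Proof.* The function $q_\lambda(\theta)$ is nonincreasing in $\lambda$. To see this, decrease the parameters of $M$ and $M'$ one at a time, each time conditioning on the other variable. We have $\mathbb EM^2=\lambda$ and $\mathbb EM^4=\lambda+3\lambda^2$. For $0\le\theta\le1$ and $\lambda\theta\le1/3$, Taylor's inequality for the cosine gives
$$q_\lambda(\theta)\le1-\tfrac12\lambda^2\theta^2+\tfrac1{24}\lambda^2\theta^2(\theta+3\lambda\theta)^2\le1-\tfrac13\lambda^2\theta^2 .$$
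By monotonicity, $q_\lambda(\theta)\le\exp(-\min(\lambda^2\theta^2,1)/27)$ on $[0,1]$ for every $\lambda$. The range $\theta\le\min(1,1/\lambda)$ thus contributes at most
$$\int_0^\infty(AR^4\theta^3+1)e^{-R^2\theta^2/27}\,d\theta\le C(A+1/R).$$

On the remaining range, $\lambda>1$ and $q_\lambda^L\le Ce^{-L/27}q_\lambda^5$. It suffices to show, for $\lambda>1$, that the integral in (7) with $q_\lambda^5$ in place of $q_\lambda^L$ is at most $C(AL^2+1/\lambda)$.

Put $X=\sqrt\lambda$. For $t=\pm1/X$,
$$|\mathbb Ee^{(t+\mathrm iy)M}|=e^{\lambda(\cosh t\cos y-1)}\le e^{1-\lambda(1-\cos y)}.$$
Fourier inversion on $[-\pi,\pi]$ gives $\Pr(M=j)\le CX^{-1}e^{-|j|/X}$. Set $\omega=\theta/2\pi$. Since $1-\cos2\pi y\ge8\operatorname{dist}(y,\mathbb Z)^2$ and $e^{-8t^2}\le Ce^{-|t|}$,
$$q_\lambda(\theta)\le\frac CX\sum_{\xi\in\mathcal L}e^{-|\xi|},\qquad \mathcal L=\{(j/X,\ X(j\omega-l)):j,l\in\mathbb Z\}.$$

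The lattice $\mathcal L$ has determinant one. Dirichlet's approximation theorem provides coprime integers $p,d$ with $1\le d\le X$ and $|d\omega-p|\le1/(\lfloor X\rfloor+1)$. Necessarily $0\le p\le d$. The lattice vector $(d/X,X(d\omega-p))$ is primitive, and has length $\ell\le\sqrt2$. Hence $\mathcal L$ lies on parallel lines a distance $1/\ell$ apart, with spacing $\ell$ along each line. Summing along the lines and then across them gives $\sum_{\mathcal L}e^{-|\xi|}\le C/\ell$. Therefore
$$q_\lambda(\theta)\le\frac C{X\ell}\le\frac{C}{d\,(1+\lambda|\omega-p/d|)} .$$

If $p=0$, then $d=1$. Such $\theta$ contribute at most
$$C\int_0^\infty\frac{AL^2\lambda^4\theta^3+1}{(1+\lambda\theta)^5}\,d\theta\le C(AL^2+1/\lambda).$$
If $p\ge1$, then $\omega\ge1/(2d)$, so the bracket in (7) is at most $Cd$. Each pair $(p,d)$ contributes at most $Cd^{-4}/\lambda$. The sum over $1\le p\le d$ and $d\ge1$ is at most $C/\lambda$. ∎

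*Proof of Theorem 2.2.* Rescale the kernel so that $\sigma=1$. Given the right vectors, the $S_i$ are independent and symmetric. Thus $T$ has the law of $T^*=\sum\epsilon_iS_i/V$, with signs independent of the data. If $\varepsilon>1$, the theorem follows from Pinelis's inequality. Assume $\varepsilon\le1$, so that $\beta\le4\varepsilon$.

Fix a left vertex $i$. Apply Lemma 2.6 with $I$ the other left vertices and $J$ the right vertices not adjacent to $i$. Its hypotheses hold with $b=B$ and $L=m/B-1\ge5$. The row sum $S_i$ is determined by the conditioning variables. Writing $\Gamma(s)=\mathbb E[q_\lambda(sH)^L]$, we therefore have
$$\mathbb Ee^{-F(s)}\le\Gamma(s),\qquad \mathbb E\left[S_i^4e^{-F(s)}\right]\le\Gamma(s)\,\mathbb ES_i^4 .$$
Take $s_1=1/(24r)$. By Lemma 2.3(1),
$$\mathbb E\Delta_a\le\int_0^{s_1}\left[\frac{\min(1,a^3\beta N^2s^4)}s+\frac1{s_1}\right]\Gamma(s)\,ds .$$
Moreover,
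$$R^2=\lambda^2L=\frac{B(m-B)}{(6400r)^2}\ge\frac{cN}{r^2}.\tag{8}$$

For fixed $H$, substitute $\theta=sH$, which lies in $[0,1]$. Then $ds/s=d\theta/\theta$ and $ds/s_1\le12\,d\theta$. By (8), $N^2s^4\le CR^4\theta^4$ and $1/R\le C\varepsilon$. Lemma 2.7, with $A=Ca^3\beta$, gives
$$\mathbb E\Delta_a\le C(a^3\beta+\varepsilon).$$
Apply Lemma 2.5 conditionally on the data, and use $e^{-x^2/2}\le Ca\bar\Phi(x)$. The relative error is at most $C(a^4\beta+a\varepsilon)$. Since $a^4\le1+x^4$ and $\beta\le4\varepsilon$, this proves (3).

Finally, $\Delta_a\le a^3\Delta_1$, the factor $a^3e^{-x^2/2}$ is bounded, and $T^*$ is conditionally symmetric. Hence
$$\mathbb E\sup_{x\in\mathbb R}\left|\Pr(T^*\le x\mid S_1,\dots,S_m)-\Phi(x)\right|\le C\,\mathbb E\Delta_1\le C\varepsilon,\tag{9}$$
which bounds $d_K(T)$. ∎

**Denser designs.** Suppose $m=6pb$. Divide each side into $p$ numbered clusters, each consisting of six numbered groups of size $b$. Join a left vertex to a right vertex unless they have the same cluster number and different group numbers. This design is regular, and uses a fraction $1-5/(6p)$ of the pairs of the cross statistic.

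For a left vertex $i$, let $I$ and $J$ be the five other groups of its cluster on the two sides. Lemma 2.6 applies with $L=5$, and $S_i$ is again determined by the conditioning variables. The lower bound on $R$ in (8) holds with $c$ depending on $p$. Theorem 2.2 therefore holds for this design too, with $C$ depending only on $p$.

The finite sample bounds of [1] concern division by the true standard deviation. For that normalization the choice of bipartite graph matters.

**Corollary 2.8.** *Under the hypotheses of Theorem 2.2,*
$$d_K\left(\frac W{\sigma\sqrt N}\right)\le C(\varepsilon+\chi).$$
*For every such $n$ and $B$, there is a design, independent of $k$ and $P$, for which this is at most $C(\sqrt{\kappa/N}+B^2/n^2)$.*

*Proof.* Assume $\sigma=1$ and $\varepsilon\le1$. By (9), $W/\sqrt N$ is within Kolmogorov distance $C\varepsilon$ of $\sqrt\xi Z$, where $\xi=V^2/N$ is independent of $Z$. The function $f(t)=\Pr(\sqrt tZ\le x)$ is bounded, and its first two derivatives are bounded on $t\ge1/2$, uniformly in $x$. Thus
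$$|f(t)-f(1)-f'(1)(t-1)|\le C(t-1)^2\qquad(t\ge0).$$
Set $t=\xi$, take expectations, and apply Lemma 2.3(2).

For the second claim, let $i\sim j$ when $j-i\in\mathcal S$, where $\mathcal S\subset\mathbb Z_m$ has $B$ elements. Then $\sum g_{jl}^2=mE$, where $E$ counts the solutions of $d_1-d_2=d_3-d_4$ in $\mathcal S$. At most $6B^2$ solutions have a repeated entry. For uniformly random $\mathcal S$, the expected number of other solutions is at most $m^3(B/m)^4$. Some $\mathcal S$ therefore has $\chi\le6/m+B^2/m^2$, and $1/m\le\varepsilon$. ∎

For the statistic $T$, one may simply take the largest affordable $B\le n/12$, since the guarantees for both power and calibration improve with $B$. When $B$ is proportional to $n$, the calibration error is $O(\sqrt\kappa/n)$. By (2), the test then detects an MMD of order $n^{-1/2}$ for bounded kernels, as the quadratic-time test does.

## 3 Examples

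We test the sharpness of these results on two synthetic problems that can be analysed exactly. No simulations are used.

### 3.1 Two-point data

**Theorem 3.1.** *Let $k$ be any kernel with a nonconstant feature map, and let $\kappa\ge4$. There is a two-point null distribution with kurtosis parameter $\kappa$ for which every design with $N$ edges satisfies*
$$d_K\left(\frac W{\sigma\sqrt N}\right)\ge\frac3{40}\min\left(1,\sqrt{\frac\kappa N}\right).$$
*If the design is bipartite, the same bound holds for every statistic that vanishes whenever $W$ does.*

*Proof.* Choose two points with distinct features. Give them masses $t$ and $1-t$, with $p:=2t(1-t)=\kappa^{-1/2}\le1/2$. After rescaling the kernel, $u_a=\xi_ae$ for a unit vector $e$, where $\xi_a\in\{0,\pm1\}$ is symmetric and is nonzero with probability $p$. The kurtosis parameter is $p^{-2}=\kappa$, and $W$ is a centered integer variable of variance $Np^2=\varepsilon^{-2}$.

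By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $1+4/\varepsilon$ integers. It thus has an atom of mass at least $\frac3{20}\min(1,\varepsilon)$. The distance to a continuous law is at least half this mass.

For a bipartite design, write $Y_i$ for the sum of the $\xi$'s adjacent to the left vertex $i$. Then
$$\mathbb Ee^{\mathrm i\theta W}=\mathbb E\prod_i(1-p+p\cos\theta Y_i)\ge0.$$
By Fourier inversion the largest atom is at zero, so it survives any normalization. ∎

Thus the rate $\sqrt{\kappa/N}$ cannot be improved by another bipartite design or another variance estimate.

For the cross statistic of [6, 7], this example gives $W=(\sum_{a\le m}\xi_a)(\sum_{a>m}\xi_a)$. The same argument, applied to the first factor, shows that $\Pr(W=0)\ge c/\sqrt n$. Some restriction on the design is therefore necessary in Theorem 2.2. The denser designs of Section 2.3 show that deleting an arbitrarily small fixed fraction of the pairs reduces the error to $O(1/n)$.

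### 3.2 Gaussian data

**Theorem 3.2.** *For the linear kernel on $\mathbb R$ and $P=Q=\mathcal N(0,1/2)$, we have $\sigma=1$ and $\kappa=9$. Every design satisfies $d_K(W/\sqrt N)\ge cN^2/n^4$.*

*Proof.* Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of the adjacency matrix divided by $\sqrt N$. Then $\sum\ell_j^2=2$, and the constant vector shows that $\ell_1\ge2\sqrt N/n$. The characteristic function $f$ of $X=W/\sqrt N$ satisfies
$$|f(t)|^2=\prod_j(1+t^2\ell_j^2)^{-1/2}=\exp\Big(-t^2+\tfrac12\sum_j\left[t^2\ell_j^2-\log(1+t^2\ell_j^2)\right]\Big).$$
Every bracket is nonnegative, and the first is at least $ct^4\ell_1^4$ for $|t|\le1$. With independent copies $X'$ and $Z'$,
$$\mathbb Ee^{-(X-X')^2/2}-\mathbb Ee^{-(Z-Z')^2/2}=\int\left(|f(t)|^2-e^{-t^2}\right)\varphi(t)\,dt\ge c\ell_1^4 .$$
The function $e^{-y^2/2}$ has total variation $2$. Replacing one variable at a time bounds the left side by $4d_K(X)$. ∎

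Together with Corollary 2.8, these examples determine the best accuracy of $W/(\sigma\sqrt N)$ over *all* designs. Let $N=nB/2$ with $B\le n/12$, and consider all kernels and null distributions with $\kappa\le\kappa_0$, where $9\le\kappa_0\le N$. The smallest worst-case error has order
$$\sqrt{\kappa_0/N}+B^2/n^2 .$$
For fixed $\kappa_0$, the minimum over $B$ has order $n^{-4/5}$, and is attained at $B\asymp n^{3/5}$. Row normalization removes the second term.

## 4 Discussion

The conflict between power and calibration in the $B$-test comes from the arrangement of its kernel evaluations and from their normalization. A bipartite arrangement with row normalization has the same cost and estimator variance, and reduces the null error by a factor of order $B$.

For bounded kurtosis, (3) shows that the actual size is $\alpha(1+o(1))$ whenever $\alpha\le1/2$ and $\log(1/\alpha)=o(\sqrt n)$. This range is optimal for $T$ up to a logarithmic factor. Indeed, concavity of $\log\cosh\sqrt t$ gives, for $0\le x\le\sqrt m$,
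$$\Pr(T>x)\le e^{-x^2}\cosh^m(x/\sqrt m)\le e^{-x^2/2-cx^4/m}.$$
Since also $T\le\sqrt m$, the ratio $\Pr(T>x)/\bar\Phi(x)$ tends to zero once $x\ge C(n\log n)^{1/4}$.

The proof uses only that the $u_a$ are i.i.d., symmetric, and have a fourth moment. It applies conditionally to a kernel selected on held-out data. It also covers independence testing with bounded kernels $k$ and $l$. Two observations $(x,y)$ and $(x',y')$ give the vector $(k(x,\cdot)-k(x',\cdot))\otimes(l(y,\cdot)-l(y',\cdot))$, which is symmetric under independence.

Our results concern thresholds obtained without resampling. The wild bootstrap controls the level in finite samples [18], but needs on the order of $1/\alpha$ replicates to report a $p$-value as small as $\alpha$. We have not optimized the constants or the restriction $B\le n/12$. The lower bounds cover unweighted designs. For non-bipartite designs with a data-dependent normalizer, we prove a lower bound only for the original $B$-test.

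## References

[1] W. Zaremba, A. Gretton, M. Blaschko. B-tests: low variance kernel two-sample tests. *NIPS*, 2013.

[2] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR* 13, 2012.

[3] C. Miglioli, J. Awan. Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755.

[4] D. Leung. A Berry–Esseen theorem for incomplete U-statistics with Bernoulli sampling. arXiv:2406.05394.

[5] N. Privault, G. Serafin. Berry–Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

[6] I. Kim, A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30, 2024.

[7] S. Shekhar, I. Kim, A. Ramdas. A permutation-free kernel two-sample test. *NeurIPS*, 2022.

[8] B.-Y. Jing, Q.-M. Shao, Q. Wang. Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31, 2003.

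[9] V. Bentkus, F. Götze. Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* 27, 1999.

[10] M. Shao, D. Xia, Y. Zhang. U-statistic reduction: higher-order accurate risk control and statistical-computational trade-off. *JASA*, 2025.

[11] B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 2012.

[12] B. Efron. Student's t-test under symmetry conditions. *JASA* 64, 1969.

[13] Q. Wang, B.-Y. Jing. An exponential nonuniform Berry–Esseen bound for self-normalized sums. *Ann. Probab.* 27, 1999.

[14] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.

[15] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[16] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 1994.

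[17] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[18] A. Schrab, I. Kim, B. Guedj, A. Gretton. Efficient aggregated kernel tests using incomplete U-statistics. *NeurIPS*, 2022.
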